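# Sharp Convergence Rates for Temporal PageRank on Independent, Drifting Edge Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal PageRank scores the nodes of a network from a stream of interactions, with constant work per interaction. Rozenshtein and Gionis proved that its expectation converges to static PageRank when the edges are drawn independently from a fixed distribution and every walk takes the first edge available.

In this paper we give a high-probability bound for every stream length and every waiting probability $\beta\in[0,1)$, after rescaling one update of the algorithm. The edges are independent, with no loops or dangling nodes, but their distribution may change at each step. Let $\alpha$ be the damping parameter, let $\kappa$ bound the ratios of PageRank to weighted out-degree, and let $\Gamma$ bound the total variation of these ratios over time. For $\beta=1/2$, after $T$ edges on $n$ nodes, the $\ell_1$ distance to the time average of the static PageRank vectors is, with probability at least $1-e^{-z}$,

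$$O\left(\min\left\{1,\ \sqrt{\frac{\kappa(n+z)}{(1-\alpha)T}}+\frac{\Gamma}{(1-\alpha)T}\right\}\right).$$

For $\alpha\ge1/2$, $\kappa\ge8$, $n\ge10$ and $z\ge3$, no estimator improves this worst-case bound by more than an absolute constant. For large enough $n$ and $T$, the first-edge rule is worse by a factor of order $(1-\alpha)^{-1/2}$.

**Keywords:** PageRank · Temporal networks · Concept drift · Minimax rates

## 1 Introduction

PageRank [11] measures the importance of a node through a random walk on a fixed graph. Many networks, however, are observed only as a sequence of interactions. For such data Rozenshtein and Gionis [14] proposed *temporal PageRank*, which uses time-respecting walks and is computed in one pass with two numbers per node.

Their main theorem [14, Proposition 2] connects the two measures. If the edges are sampled independently from a fixed weighted graph, and walks never skip an outgoing edge, then the expected scores divided by the stream length converge to static PageRank with out-degree personalization. The theorem does not say how accurate a single run is. It also does not cover walks that wait, or edge distributions that change.

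Under a changing distribution even the target is unclear. Consider users who write to one of two hubs. The busy hub forwards messages to a community $F_1$, while the idle hub writes to a community $F_2$. Halfway through the stream the hubs exchange roles. The aggregated graph cannot tell $F_1$ from $F_2$, although $F_1$ has the larger PageRank at every moment. We show that temporal PageRank follows the average of the momentary PageRank vectors, so on a long stream it favors $F_1$.

We obtain three results for independent edges without loops or dangling nodes.

- We bound the error of a single run, for every stream length, damping parameter, waiting probability and amount of drift (Proposition 2). When walks wait, one update of the original algorithm must be rescaled, since otherwise the limit is in general not PageRank (Corollary 1).
- With waiting probability $1/2$, the bound is minimax optimal up to an absolute constant, simultaneously in all parameters, in the range given in the abstract (Proposition 3). The comparison includes estimators that store the whole stream, and the algorithm needs no knowledge of $\kappa$, $\Gamma$ or $T$.
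- For a fixed distribution, with $\alpha\ge1/2$, $\kappa\ge8$ and explicit lower limits on $n$ and $T$, the dependence on the waiting probability is tight (Proposition 4). In particular, the rule analyzed in [14] is suboptimal, because its walks merge into large groups.

The upper bound comes from reading the stream backwards. In that direction the algorithm becomes a recursion on numbers in $[0,1]$, and the variance of each step can be charged to a quadratic potential.

## 2 Models

### 2.1 Static PageRank

Let $V$ be a set of $n$ nodes. An *edge distribution* is a probability distribution $w$ on pairs $(u,v)$ with $u\ne v$, such that every out-weight $h(u)=\sum_v w(u,v)$ is positive. The proof in [14] also uses positive out-weights. Put $P(u,v)=w(u,v)/h(u)$. For $\alpha\in(0,1)$ and $\delta=1-\alpha$, the PageRank of $w$ is the probability vector satisfying

$$\pi=\delta h+\alpha\pi P. \tag{1}$$

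We call $\rho(u)=\pi(u)/h(u)$ the *load* of $u$. Every load is at least $\delta$, and the largest is at least 1. If in-weights equal out-weights, as in undirected graphs, all loads equal 1.

For $(u,v)\sim w$ and any $\phi\in\mathbb R^V$, Eq. (1) gives

$$\mathbb E[\rho(u)\phi(u)]=\langle\pi,\phi\rangle,\qquad \alpha\,\mathbb E[\rho(u)\phi(v)]=\langle\pi-\delta h,\phi\rangle. \tag{2}$$

Squares of vectors are taken entrywise, and $\phi(S)=\sum_{u\in S}\phi(u)$.

### 2.2 Temporal PageRank

The stream consists of independent edges $(u_t,v_t)\sim w_t$ for $t=1,\dots,T$, where the $w_t$ are deterministic edge distributions. Let $\pi_t$ and $\rho_t$ be the PageRank and load vectors of $w_t$. The sequence has *load at most $\kappa$* and *drift at most $\Gamma$* if

$$\max_{t,u}\rho_t(u)\le\kappa,\qquad \sum_{t=2}^T\|\rho_t-\rho_{t-1}\|_1\le\Gamma .$$

Our target is $\bar\pi=\frac1T\sum_t\pi_t$. A fixed distribution has $\Gamma=0$ and $\bar\pi=\pi$.

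Fix a *waiting probability* $\beta\in[0,1)$, and write

$$q=1-\beta,\qquad \gamma=1-\alpha q=\delta+\alpha\beta.$$

Note that $\max\{\beta,\delta\}\le\gamma<1$. At time $t$ a new walker is born at $u_t$. Whenever a walker is born at a node or arrives there, it stops forever with probability $\delta$, and otherwise it waits. After the birth, each walker waiting at $u_t$ crosses to $v_t$ with probability $q$.

Given the stream, let $y_t(v)$ be the expected number of walkers that have stopped at $v$ by the end of step $t$, and let $a_t(v)$ be the expected number waiting there. Thus $\|y_t\|_1+\|a_t\|_1=t$. The vector $y_T$ is our temporal PageRank score.

## 3 Algorithms

### 3.1 Computing Temporal PageRank

```
Algorithm 1
1  y = 0;  s = 0
2  foreach edge (u,v), in order of arrival, do
3      y(u) += δ;         s(u) += δ
4      y(v) += αq·s(u);   s(v) += αq·s(u)
5      s(u) = β·s(u)
6  return y/T, or y/‖y‖₁
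```

The algorithm uses $O(n)$ space and $O(1)$ time per edge. For $\beta=0$ it is exactly the first-edge algorithm of [14], where this case is labeled $\beta=1$. For $0<\beta<1$ the only difference is that the score $r$ of [14] omits the factor $q$ in the first update of line 4. Hence, if $d_T(u)$ counts the edges that have left $u$,

$$q\,r_T=y_T-\beta\delta\,d_T. \tag{3}$$

**Proposition 1.** *Algorithm 1 computes $y_T$. Moreover, let $f$ be the indicator of $S\subseteq V$, and define backwards in time*

$$g_{T+1}=0,\qquad b_t=\delta f+\alpha g_t,\qquad D_t=b_{t+1}(v_t)-g_{t+1}(u_t),\qquad g_t=g_{t+1}+qD_t\mathbf 1_{u_t}.$$

*Then $g_t\in[0,1]^V$ and*

$$y_T(S)=\sum_{t=1}^T\big(b_{t+1}(u_t)+\alpha qD_t\big). \tag{4}$$

*Proof.* We check by induction that the algorithm maintains $y=y_t$ and $\alpha s/\delta=a_t$. A birth adds $\delta$ stopped walkers and $\alpha$ waiting walkers in expectation, as in line 3. Next, $q\alpha s(u)/\delta$ walkers cross, of which a fraction $\delta$ stop and a fraction $\alpha$ wait. This gives lines 4 and 5.

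By backward induction, $g_t(x)$ is the probability, given the stream, that a walker waiting at $x$ just before the crossing at time $t$ stops in $S$ by time $T$. So the walker born at time $t$ contributes $b_t(u_t)=b_{t+1}(u_t)+\alpha qD_t$ to $y_T(S)$. ∎

### 3.2 Temporal vs. Static PageRank

Our main result is the following.

**Proposition 2.** *Let $\alpha\in(0,1)$, $\beta\in[0,1)$, $T\ge1$ and $z>0$. Suppose the edges are independent, with load at most $\kappa$ and drift at most $\Gamma$. Put*

$$K=\frac{\kappa}{\delta\gamma},\qquad B=\frac{n\kappa+\Gamma}{\delta q}.$$

*(i) For each $S\subseteq V$, with probability at least $1-2e^{-z}$,*

$$\left|\frac{y_T(S)}T-\bar\pi(S)\right|\le6\sqrt{\frac{K\bar\pi(S)z}{T}}+\frac{24Kz+2B}{T}.$$

*(ii) Let $\hat\pi$ be either output of Algorithm 1. With probability at least $1-e^{-z}$,*

$$\|\hat\pi-\bar\pi\|_1\le18\sqrt{\frac{K(n+z)}{T}}+\frac{3B}{T}.$$

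*Proof.* Fix a nonempty set $S$ with indicator $f$. We first study a single step of the backward recursion.

*Mean of one step.* Let $w$ have load at most $\kappa$, fix $g\in[0,1]^V$, and put $b=\delta f+\alpha g$. For $(u,v)\sim w$ let $D=b(v)-g(u)$ and

$$X=b(u)+\frac\alpha\delta\rho(u)D,\qquad Q=\frac{\alpha}{\delta q}\rho(u)\Big[(g(u)+qD)^2-g(u)^2\Big].$$

By (2),

$$\alpha\,\mathbb E[\rho(u)D]=\langle\pi-\delta h,b\rangle-\alpha\langle\pi,g\rangle=\delta\pi(S)-\delta\langle h,b\rangle .$$

Since $\mathbb E\,b(u)=\langle h,b\rangle$, we get $\mathbb EX=\pi(S)$ for every $g$.

*Second moment of one step.* Let $J=\alpha\,\mathbb E[\rho(u)D^2]$. The bracket in $Q$ equals $q\,[b(v)^2-g(u)^2-\beta D^2]$, so (2) gives

$$\delta\,\mathbb EQ=\langle\pi,b^2-\alpha g^2\rangle-\delta\langle h,b^2\rangle-\beta J. \tag{5}$$

Expanding $b^2$, and using $f^2=f$ and $g\le1$, we have

$$b^2-\alpha g^2\le\delta(\delta+2\alpha)f-\alpha\delta g^2 .$$

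Also $D^2\le b(v)^2+g(u)^2$, and $b^2\le\delta f+\alpha g^2$ by convexity. With (2), these imply

$$J\le\langle\pi,b^2\rangle+\alpha\langle\pi,g^2\rangle\le\delta\pi(S)+2\alpha\langle\pi,g^2\rangle .$$

As $\frac32\delta+2\alpha\le2$, the last two displays yield $\langle\pi,b^2-\alpha g^2\rangle\le2\delta\pi(S)-\delta J/2$. We substitute this in (5) and use $\beta+\delta/2\ge\gamma/2$ to obtain

$$\langle h,b^2\rangle+\frac{\gamma}{2\delta}J\le2\pi(S)-\mathbb EQ .$$

Let $A=b(u)+\frac\alpha\delta\rho(u)|D|$. Since $\rho\le\kappa$ and $K\ge1$,

$$\mathbb EA^2\le2\langle h,b^2\rangle+\frac{2\kappa}{\delta^2}J\le4K\big(2\pi(S)-\mathbb EQ\big). \tag{6}$$

*Exponential moment of one step.* We have $|X|\le A\le1+\alpha\kappa/\delta\le\kappa/\delta\le K$. Both $g(u)$ and $g(u)+qD$ lie in $[0,1]$, so $|Q|\le2A$. For $|\lambda|\le1/(24K)$, the variable $Z=\lambda X+4K\lambda^2Q$ therefore satisfies $|Z|\le\frac43|\lambda|A\le\frac1{18}$. In this range

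$$e^Z\le1+Z+\tfrac9{16}Z^2\le1+Z+\lambda^2A^2 .$$

When we take expectations and apply (6), the terms containing $\mathbb EQ$ cancel:

$$\mathbb Ee^Z\le\exp\big((\lambda+8K\lambda^2)\pi(S)\big). \tag{7}$$

*Summation over the stream.* Define $X_t,Q_t,Z_t$ as above, with $w=w_t$, $g=g_{t+1}$ and $(u,v)=(u_t,v_t)$. The vector $g_{t+1}$ and the variables $Z_{t+1},\dots,Z_T$ depend only on the edges after time $t$. We may thus integrate out the edges in the order $1,2,\dots,T$, using (7) each time:

$$\mathbb E\exp\Big(\sum_tZ_t\Big)\le\exp\big((\lambda+8K\lambda^2)T\bar\pi(S)\big). \tag{8}$$

By Proposition 1,

$$\sum_tQ_t=\frac{\alpha}{\delta q}\sum_t\langle\rho_t,\,g_t^2-g_{t+1}^2\rangle,\qquad 
\sum_tX_t-y_T(S)=\frac{\alpha}{\delta q}\sum_t\langle\rho_t-\delta q\mathbf 1,\,g_t-g_{t+1}\rangle .$$

For any vectors $\mu_t,\phi_t$ with $\phi_{T+1}=0$, summation by parts gives

$$\sum_{t=1}^T\langle\mu_t,\phi_t-\phi_{t+1}\rangle=\langle\mu_1,\phi_1\rangle+\sum_{t=2}^T\langle\mu_t-\mu_{t-1},\phi_t\rangle .$$

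Since $0\le g_t\le1$ and $\delta\le\rho_1\le\kappa$, both $|\sum_tQ_t|$ and $|\sum_tX_t-y_T(S)|$ are at most $B$. As $4K|\lambda|\le1/6$, inequality (8) implies

$$\mathbb E\exp\Big(\lambda\big(y_T(S)-T\bar\pi(S)\big)\Big)\le\exp\Big(8K\lambda^2T\bar\pi(S)+\tfrac76|\lambda|B\Big).$$

Apply Markov's inequality with $|\lambda|=\min\{\sqrt{z/(8KT\bar\pi(S))},\,1/(24K)\}$. For each choice of sign, with probability at least $1-e^{-z}$,

$$\pm\big(y_T(S)-T\bar\pi(S)\big)\le6\sqrt{KT\bar\pi(S)z}+24Kz+\tfrac76B. \tag{9}$$

This proves (i).

For (ii), both outputs satisfy $\hat\pi\ge y_T/T$ and $\|\hat\pi\|_1\le1$. Hence

$$\|\hat\pi-\bar\pi\|_1\le2\max_S\big(\bar\pi(S)-y_T(S)/T\big).$$

Use (9) with $n+z$ in place of $z$, and take a union bound over the $2^n$ sets. With $x=K(n+z)/T$, the error is at most $12\sqrt x+48x+3B/T$ with probability at least $1-e^{-z}$. If $\sqrt x\le1/9$, this gives (ii). Otherwise (ii) holds because the error never exceeds 2. ∎

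We next record the limiting behavior. Its case $\beta=0$, with a fixed distribution and after taking expectations, is the theorem of [14].

**Corollary 1.** *On an infinite independent stream with bounded load and with drift $o(T)$ up to time $T$, we have $\|\hat\pi-\bar\pi\|_1\to0$ almost surely and in expectation. For a fixed distribution, the unmodified score of [14] satisfies, almost surely,*

$$\frac{r_T}{\|r_T\|_1}\longrightarrow\frac{\pi-\beta\delta h}{1-\beta\delta}.$$

*This limit equals $\pi$ if and only if $\beta=0$ or $\pi=h$.*

*Proof.* Take $z=2\ln T$ in Proposition 2(ii), and apply the Borel–Cantelli lemma and bounded convergence. The second claim follows from (3) and $d_T/T\to h$. ∎

**Corollary 2.** *Under the assumptions of Proposition 2 with $\beta=1/2$, we have $\|\hat\pi-\bar\pi\|_1\le32R$ with probability at least $1-e^{-z}$, where*

$$R=\min\left\{1,\ \sqrt{\frac{\kappa(n+z)}{\delta T}}+\frac{\Gamma}{\delta T}\right\}.$$

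*Proof.* The case $R=1$ is trivial. Otherwise $n\kappa/(\delta T)$ is at most its square root. Now use $\gamma\ge1/2$, $q=1/2$ and $18\sqrt2+6\le32$. ∎

## 4 Worst-Case Evaluation

We now show that these bounds are tight. Throughout, $c$ denotes a positive absolute constant.

**Instances.** A *source* is a node with no incoming edges, so its load is $\delta$. Sources always share their total out-weight equally. A *trap* is a pair of nodes whose only outgoing edges point to each other. Edges from outside enter a trap at its first node. Summing (1) over a trap $F$ gives

$$\pi(F)=h(F)+\frac\alpha\delta\sum_{u\notin F}\pi(u)P(u,F). \tag{10}$$

**Tools.** The Bretagnolle–Huber inequality [19, Lemma 2.6] states that for distributions $\mathbb P,\mathbb P'$ and any event $\mathcal A$,

$$\mathbb P(\mathcal A)+\mathbb P'(\mathcal A^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}. \tag{11}$$

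For independent uniform signs $\sigma_t$ and real numbers $c_0,c_1,\dots$, symmetry and Khintchine's inequality [17] give

$$\mathbb E\Big|c_0+\sum_{t\ge1}c_t\sigma_t\Big|\ge\mathbb E\Big|\sum_{t\ge1}c_t\sigma_t\Big|\ge\Big(\tfrac12\sum_{t\ge1}c_t^2\Big)^{1/2}. \tag{12}$$

### 4.1 Comparison with Arbitrary Estimators

**Proposition 3.** *Let $\alpha\ge1/2$, $\kappa\ge8$, $n\ge10$, $z\ge3$, $\Gamma\ge0$ and $T\ge1$. For every estimator $\tilde\pi$, possibly randomized, there is a sequence $w_1,\dots,w_T$ with load at most $\kappa$ and drift at most $\Gamma$ such that $\|\tilde\pi-\bar\pi\|_1\ge cR$ with probability greater than $e^{-z}$.*

*Proof.* It suffices to prove the claim separately for $\sqrt{n\kappa/(\delta T)}$, $\sqrt{z\kappa/(\delta T)}$ and $\Gamma/(\delta T)$, each truncated at 1.

*A fixed distribution.* Let $m=\lfloor(n-2)/4\rfloor\ge n/8$ and $\theta=\delta/\kappa$. Take a hub $o$ of out-weight $\theta$, and $2m$ traps $F_i^\pm$ whose nodes each have out-weight $1/(8m)$. The remaining nodes are sources pointing to $o$, with total out-weight $1/2-\theta$. For $\sigma\in\{\pm1\}^m$ and $0<\varepsilon\le1/2$, set

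$$P(o,F_i^\pm)=\frac{1\pm\varepsilon\sigma_i}{2m}.$$

Then $\alpha\delta/2\le\pi(o)\le\delta/2$, so the hub has load at most $\kappa/2$. By (10), trap nodes have load at most 5, and

$$\sigma_i\big(\pi(F_i^+)-\pi(F_i^-)\big)\ge\frac{\varepsilon}{8m}.$$

Let $\tilde\sigma_i$ be the sign of $\tilde\pi(F_i^+)-\tilde\pi(F_i^-)$, with ties resolved as $+1$. Each wrong sign contributes at least $\varepsilon/(8m)$ to the error. If two sign vectors differ in $d$ places, the divergence between their streams is

$$\frac{T\theta d}{m}\,\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le\frac{3T\theta\varepsilon^2d}{m}.$$

First take $\varepsilon=\min\{1/2,\sqrt{m/(24T\theta)}\}$ and draw $\sigma$ uniformly. By (11), each sign is wrong with probability at least $\frac14e^{-1/8}>\frac15$. There are only $m$ signs, so at least $m/10$ are wrong with probability at least $1/9>e^{-z}$. For some $\sigma$, the error is therefore at least $\varepsilon/80$ with probability at least $1/9$. This gives the first term.

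Next take $\varepsilon=\min\{1/2,\sqrt{z/(6T\theta)}\}$ and compare $\sigma$ with $-\sigma$. By (11), under one of them at least $m/2$ signs are wrong with probability at least $\frac14e^{-z/2}>e^{-z}$. The error is then at least $\varepsilon/16$, which gives the second term.

*Concept drift.* If $\Gamma\le n\kappa$, the first term dominates the third, so assume $\Gamma>n\kappa\ge80$. Take hubs $o_1,o_2$ and traps $F_1,F_2$, and give each of these six nodes out-weight $1/7$. The other nodes are sources of total out-weight $1/7$.

For $i,j\in\{1,2\}$, let $w^{ij}$ direct the sources to $o_i$, the hub $o_i$ to $F_j$, and the other hub to the other trap. The mixture $w^*=(w^{1j}+w^{2j})/2$ does not depend on $j$, and it gives both traps the same PageRank. All five distributions have load at most 7.

Under $w^{ij}$ the hubs have loads $\delta(1+\alpha)$ and $\delta$, and no other load depends on $i$. Changing $i$ thus costs drift at most $2\delta$, and changing to $w^*$ costs at most 14. By (10), $\pi(F_j)-\pi(F_{3-j})=\alpha^2/7$ under $w^{ij}$.

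Let $\tau=\min\{T,\lfloor\Gamma/(4\delta)\rfloor\}$, and draw $j,i_1,\dots,i_\tau$ independently and uniformly. Use $w_t=w^{i_tj}$ for $t\le\tau$, and $w_t=w^*$ afterwards. Every resulting sequence has drift at most $2\delta\tau+14\le\Gamma$ and satisfies

$$\bar\pi(F_j)-\bar\pi(F_{3-j})\ge\frac{\tau}{28T}.$$

Given $j$ alone, the edges are independent samples from $w^*$, so $\tilde\pi$ is independent of $j$. Hence its error is at least $\tau/(28T)$ with probability at least $1/2$. The same then holds for some fixed choice of $j,i_1,\dots,i_\tau$. ∎

### 4.2 Waiting Probability $\beta$

For a fixed distribution, integrating Proposition 2(ii) over $z$ bounds the expected error by a constant times

$$R_\beta=\sqrt{\frac{n\kappa}{\delta\gamma T}}+\frac{n\kappa}{\delta qT}.$$

The first term grows when walkers move too readily, and the second when they wait too long. Both effects occur.

**Proposition 4.** *Let $\alpha\ge1/2$, $\kappa\ge8$, $\beta\in[0,1)$, $n\ge10/\gamma$ and $T\ge n\kappa/(\delta\gamma q)$. There is a fixed edge distribution with load at most $\kappa$ for which $\mathbb E\|y_T/T-\pi\|_1\ge cR_\beta$. With $R_\beta$ replaced by its first term, the same statement holds for $y_T/\|y_T\|_1$.*

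*Proof.* Let $m=\lfloor(n-1)/5\rfloor$, so that $m\ge n/10\ge1/\gamma>1$. Take a *core* $C$ of $m$ nodes, each of out-weight $1/(\kappa m)$, and $2m$ traps $F_i^\pm$ whose nodes each have out-weight $1/(8m)$. The other nodes are sources, of total out-weight $1/2-1/\kappa\ge3/8$.

An edge from a source enters a uniform core node. An edge from a core node enters a uniform other core node with probability $\alpha$, and a uniform trap with probability $\delta$. By (1), $\pi(C)\le\delta/(2(1-\alpha^2))\le1/2$. By symmetry, core loads are at most $\kappa/2$, trap loads are at most 4, and $\pi(F_i^+)=\pi(F_i^-)$.

Put $\ell=\lfloor\kappa m/(4\delta q)\rfloor$ and $k=\lfloor\kappa m/(4\gamma)\rfloor$. Each is at most $T/20$ and at least half of its unrounded value.

*Many walkers are waiting.* Averaged over the stream, a walker waiting in $C$ stops or leaves $C$ at a given step with probability $q(1-\alpha^2)/(\kappa m)\le1/(2\ell)$. It therefore keeps waiting in $C$ for $\ell$ steps with probability at least $1/2$.

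With probability at least $\frac38\alpha^2\ge\frac3{32}$, a walker is born at a source and its first two stopping coins tell it to continue. Counting the last $\ell$ births gives $\mathbb E\|a_T\|_1\ge3\ell/64$. Since $\|y_T/T-\pi\|_1\ge\|a_T\|_1/T$, we obtain the second term of $R_\beta$.

If $q<1/2$, then $\gamma>1/2$, and the first construction in Proposition 3 supplies the first term for either output. Choosing the instance with the larger term settles this case.

From now on let $q\ge1/2$. If we also require the walker to cross at its time of birth, the same count gives

$$\mathbb E\,a_t(C)\ge\frac{3\ell}{128}\ge\frac{\kappa m}{400\,\delta}\qquad(t\ge\ell). \tag{13}$$

*The walkers form large groups.* Fix $t\ge\ell+k$, and place a token on every core node at the end of step $t-k$. A token follows every edge that leaves its node. Tokens merge when they meet, and they are deleted when they leave $C$.

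Let $N_j$ be the number of tokens after $j$ steps minus one, truncated at zero. It never increases. Each edge inside $C$ has probability $\alpha/(\kappa m(m-1))$, so $N_j$ decreases with conditional probability at least $N_j^2/(2\kappa m^2)$. By Jensen's inequality,

$$\mathbb EN_{j+1}\le\mathbb EN_j-\frac{(\mathbb EN_j)^2}{2\kappa m^2}.$$

Thus $1/\mathbb EN_j$, while finite, grows by at least $1/(2\kappa m^2)$ per step, and $\mathbb EN_k\le2\kappa m^2/k\le16\gamma m$. The set $U$ of token positions at time $t$ therefore has $\mathbb E|U|\le17\gamma m$.

A walker traveling with a token stops, leaves $C$, or falls behind with probability $(1-q\alpha^2)/(\kappa m)\le2\gamma/(\kappa m)\le1/(2k)$ per step. Applying (13) at time $t-k$ gives $\mathbb E\,a_t(U)\ge\kappa m/(800\delta)$.

Set $H=\kappa/(27200\,\delta\gamma)$. The nodes of $U$ with $a_t(u)<H$ contribute at most $17\gamma mH=\kappa m/(1600\delta)$ in expectation. Hence

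$$\mathbb E\sum_{u\in C}a_t(u)\,\mathbf 1\{a_t(u)\ge H\}\ge\frac{\kappa m}{1600\,\delta}. \tag{14}$$

*Large groups produce large errors.* Let $T'=\lfloor T/2\rfloor$. Call $t\le T'$ an *exit* if its edge goes from $C$ to a trap, and denote that trap by $F_{I_t}^{\sigma_t}$. Put $M_t=a_{t-1}(u_t)$, and call the exit *heavy* if $M_t\ge H$. Let $Y$ be the sum of $M_t$ over the heavy exits.

An exit from a given core node has probability $\delta/(\kappa m)$ per step. So (14) gives

$$\mathbb EY\ge\frac{T'-\ell-k}{1600}\ge\frac T{6400}.$$

A walker exits at most once, so $qY\le T$ and $Y\le2T$.

Let $\mathcal G$ consist of the first $T'$ edges with the destinations of the exits erased. No edge leads from a trap back to $C$, so $\mathcal G$ determines the numbers $M_t$. Given $\mathcal G$, the pairs $(I_t,\sigma_t)$ are independent and uniform.

Let $\Delta_i=y_T(F_i^+)-y_T(F_i^-)$. Its conditional expectation given the first $T'$ edges is

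$$\xi_i+\sum_{t:\,I_t=i}\sigma_t\,q(M_t+\alpha)\,p_{t,i}(\sigma_t).$$

Here $p_{t,i}(\pm)$ is the conditional probability that a walker entering $F_i^\pm$ at time $t$ stops by time $T$. The term $\xi_i$ accounts for the walkers that use none of these exits. Both $p_{t,i}(\pm)$ and $\xi_i$ are determined by $\mathcal G$. Considering only the steps after $T'$, and using $T\delta q\ge40m$,

$$p_{t,i}(\pm)\ge1-\Big(1-\frac{\delta q}{8m}\Big)^{T/2}\ge\frac12 .$$

Now $\sigma p(\sigma)=\sigma\frac{p(+)+p(-)}2+\frac{p(+)-p(-)}2$. Given $\mathcal G$ and the indices $I_t$, the conditional expectation above is therefore an affine function of the signs, in which $\sigma_t$ has coefficient at least $M_t/4$. Let $\Sigma_i$ be the sum of $M_t^2$ over the heavy exits with $I_t=i$. Jensen's inequality and (12) give

$$\mathbb E|\Delta_i|\ge\frac1{4\sqrt2}\,\mathbb E\sqrt{\Sigma_i}. \tag{15}$$

For a heavy exit $t$, let $W_t$ be the sum of $M_{t'}$ over the other heavy exits with $I_{t'}=I_t$. Then $\mathbb E[W_t\mid\mathcal G]\le2T/m$ and $\Sigma_{I_t}\ge M_t^2+HW_t$. By the Cauchy–Schwarz inequality, $(M_t+W_t)^2\le(M_t^2+HW_t)(1+W_t/H)$. Consequently

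$$\sum_i\sqrt{\Sigma_i}=\sum_{t\text{ heavy}}M_t\,\frac{\sqrt{\Sigma_{I_t}}}{M_t+W_t}\ge\sum_{t\text{ heavy}}\frac{M_t}{\sqrt{1+W_t/H}} .$$

We apply Jensen's inequality given $\mathcal G$, and use $mH\le T$:

$$\mathbb E\sum_i\sqrt{\Sigma_i}\ge\frac{\mathbb EY}{\sqrt{1+2T/(mH)}}\ge\frac{T}{6400}\sqrt{\frac{mH}{3T}}. \tag{16}$$

Since $\pi(F_i^+)=\pi(F_i^-)$ and $\|y_T\|_1\le T$, either output has error at least $\sum_i|\Delta_i|/T$. Inequalities (15) and (16) now give the first term of $R_\beta$. ∎

For the first-edge rule we have $\gamma=\delta$. In the range of Proposition 4 its worst-case expected error is thus $\Theta(\sqrt{n\kappa/(\delta^2T)})$, compared with $\Theta(\sqrt{n\kappa/(\delta T)})$ for $\beta=1/2$.

## 5 Related Work

The closest work is that of Rozenshtein and Gionis [14], to whom the temporal-walk model and the algorithm are due. Béres et al. [3] study the analogous question for temporal Katz centrality, and a recent survey of temporal centralities is [20]. Ravazzi et al. [13] prove almost-sure convergence of time averages for i.i.d. affine dynamics, including an edge-based PageRank scheme. We therefore claim no novelty for almost-sure convergence under a fixed distribution. Kallaugher et al. [5] simulate walks in a different model, where the edges of a fixed graph arrive in random order. We know of no earlier matching upper and lower error bounds for temporal PageRank.

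A second line of research is policy evaluation, whose relation to PageRank is discussed in [1]. The recursion in Proposition 1 is temporal-difference learning [16] with step size $q$, run on the reversed stream. For this method, Samsonov et al. [15] give high-probability bounds that involve a contraction rate and require the step size to shrink with the confidence level and sample size. Kobeissi and Berthier [9] obtain a rate free of the smallest eigenvalue of the design matrix. Peng [12] proves near-minimax last-iterate bounds for Markovian data, and Khodadadian [7] studies the tracking of drifting fixed points.

These works bound the error of a value function or a fixed point. Our bound concerns the whole forward score vector in $\ell_1$. It uses step size $1/2$, has no logarithmic loss, and measures drift only through the loads.

Methodologically, we borrow several ideas. Bounded load is the bounded density-ratio assumption of off-policy estimation, used in [21] together with an application to PageRank. The variable $X$ has the doubly robust form of [6], although here the ratio appears only in the analysis. Weighted quadratic potentials for temporal-difference learning appear in [10,18], and saving a horizon factor by summing variances is in the spirit of [2]. Variation budgets are standard in non-stationary learning [4]. The first part of Proposition 3 uses the methods of Assouad and Le Cam [19], and the token count in Proposition 4 is a coalescent estimate [8].

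## 6 Concluding Remarks

We replaced the convergence in expectation of temporal PageRank by a finite-time, high-probability bound that allows waiting walks and drifting distributions. With one rescaled update and $\beta=1/2$, the one-pass algorithm is minimax optimal up to an absolute constant in the range of Proposition 3.

The optimality is a worst-case statement for given load and drift, and better estimators may exist for particular graphs. Our proofs also require independent edges. Correlated interactions, including the repeated random scans tested in [14], are not covered.
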